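# BINARY HASHES THAT REVEAL ONLY THE LAPLACIAN KERNEL: STRUCTURE AND OPTIMAL CONSTANTS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Binary hashes let a server train a Laplacian kernel machine with XOR operations. Ideally, when the key is secret, the joint law of the codes should depend on the data only through the kernel matrix. We characterize the mean-square continuous hashes on infinite-dimensional $\ell_1$ with this property: they are the restrictions of isometry-invariant random fields on Hilbert space. We then determine the price of this privacy. A Brownian hash has it, with expected inner product between $(8/\pi^2)K$ and $K$, where $K$ is the Laplacian kernel. A dithered version gives exactly $K/2$ on distinct points. Both constants are optimal in high dimension: any hash that improves either one leaks more than the kernel matrix on some four records. The constant $8/\pi^2$ comes from a sharp, dimension-free $L^1$ inequality for Laplace eigenfunctions.

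***Index Terms***— Laplacian Kernel, Hashing, Privacy, Invariant Random Fields, Eigenfunctions

## 1. INTRODUCTION AND RELATED WORK

Kernel hashing replaces each feature vector by a string of bits whose inner products approximate a kernel. It combines random features [2] with periodic quantization [3]. For the Laplacian kernel $K(x,y)=e^{-\gamma\|x-y\|_1}$, Jiménez, Elizalde and Raj [1] apply a square wave to a Cauchy projection. Each bit $h$ then satisfies

$$\frac{8}{\pi^2}K(x,y)\le \mathbb E\,h(x)h(y)\le K(x,y). \tag{1}$$

They also propose keeping the key secret, so that a server can classify recordings without learning their content.

This leaves two questions. Can the constant $8/\pi^2$ be improved? Do the codes reveal only the kernel matrix? The first question alone is easy, because random binning [2] with a random sign on each bin gives exactly $K$. For the second, the analyses in [4, 5] bound the information shared by a pair of codes, whereas a server holds a whole data set.

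In this paper, we answer the two questions together. Neither of those schemes reveals only the kernel matrix. Replacing the Cauchy projection by a Brownian one repairs this and preserves (1). Our main result is that, under this privacy requirement, $8/\pi^2$ is the best dimension-free constant among all hashes, however they are computed.

The ingredients of the construction are known. Cheng et al. [6] apply Gaussian features to a unary encoding of $\ell_1$, and Zhang et al. [7] round features stochastically. Our contribution is the converse, which has two parts.

The first part is a structure theorem. Classical results show that $\ell_1$ distances and squared Hilbert distances admit the same radial covariances [8, 9]. We prove the corresponding statement for the entire law of a field. Invariant fields on cubes and Hilbert spaces are discussed by Aldous [10], and our use of four points is in the spirit of fourth moment theorems [11].

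The second part is a pair of sharp inequalities. The triangle inequality rules out an exact binary hash for the Gaussian kernel [12, 13], but we know of no earlier sharp constants for approximating it. Square waves were recently shown to be extremal for a different problem, the Ohta–Kawasaki energy [14].

Section 2 gives the scheme and the structure theorem. Section 3 states the optimality results, Section 4 discusses their scope, and Section 5 concludes. The proofs are in the Appendix.

## 2. METHODS

Let $\mathcal X$ be the space of finitely supported real sequences, with $d(x,y)=\|x-y\|_1$. It contains every $\mathbb R^N$.

**Definition.** A *hash* on a subset of $\mathcal X$ is a family of random variables $h(x)\in[-1,1]$. It is *binary* if its values are $\pm1$. Its *kernel* is $\mathbb E\,h(x)h(y)$.

**Definition.** A hash is *distance-only* if, for every $n$, the law of $(h(x_1),\dots,h(x_n))$ depends only on the matrix $(d(x_i,x_j))$, or equivalently on $(K(x_i,x_j))$. Repeated points are allowed. The *four-point leakage* of a hash is

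$$L_4(h)=\sup\Big|\mathbb E\prod_{i=1}^4h(x_i)-\mathbb E\prod_{i=1}^4h(x_i')\Big|,$$

where the supremum is over pairs of quadruples with equal distance matrices.

An $M$-bit code defines a binary hash by choosing one of its positions at random. The kernel of this hash is the expected normalized inner product of the codes. If the code is distance-only, so is the hash. Our impossibility results therefore also cover codes with dependent bits.

### 2.1. A Distance-Only Hashing Scheme

Let $B_1,B_2,\dots$ be two-sided standard Brownian motions, let $U$ be uniform on $[0,2\pi]$, and let $V_x$ be uniform on $[-1,1]$ for each $x$, all independent. Define

$$\Theta(x)=U+\sqrt{2\gamma}\sum_lB_l(x_l),$$

$$h_{\rm sq}(x)=\operatorname{sign}\cos\Theta(x),\qquad h_{\rm dith}(x)=\operatorname{sign}\big(\cos\Theta(x)+V_x\big).$$

**Theorem 1.** Both hashes are distance-only. For $x\ne y$,

$$\mathbb E\,h_{\rm sq}(x)h_{\rm sq}(y)=\frac8{\pi^2}\sum_{j\ge1\text{ odd}}\frac{K(x,y)^{j^2}}{j^2},\qquad \mathbb E\,h_{\rm dith}(x)h_{\rm dith}(y)=\frac12K(x,y).$$

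In particular, $h_{\rm sq}$ satisfies (1).

For inputs on a finite grid in $\mathbb R^N$, the Brownian values can be tabulated. One bit then costs $N$ look-ups and additions.

The scheme of [1] has the Series kernel $\frac8{\pi^2}\sum_{j\text{ odd}}K^j/j^2$. The next proposition shows that this kernel cannot be made private by any implementation.

**Proposition 1.** Let $N\ge3$. Every binary hash on $\mathbb R^N$ whose kernel is $K$ or the Series kernel has $L_4>0$.

### 2.2. Structure of Distance-Only Hashes

A *split* of $\{1,\dots,n\}$ is an unordered partition into two nonempty parts $S,S^c$. The *split vector* of $x_1,\dots,x_n$ has entries

$$\lambda_S=\sum_l\operatorname{Leb}\big\{t:\{i:x_{il}>t\}\in\{S,S^c\}\big\}.$$

The distance $d(x_i,x_j)$ is the sum of $\lambda_S$ over the splits separating $i$ and $j$. Every nonnegative vector $\lambda$ occurs, by using one coordinate for each split.

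**Definition.** A hash is *symmetric* if its finite-dimensional laws depend only on the split vector.

There are $2^{n-1}-1$ splits and only $\binom n2$ distances, so a symmetric hash may depend on much more than distances.

Let $\mathcal H=L^2(\mathbb N\times\mathbb R)$, and define $\psi(x)(l,t)=1_{t<x_l}-1_{t<0}$. Then $\|\psi(x)-\psi(y)\|^2=d(x,y)$.

**Theorem 2.** For a mean-square continuous hash $h$ on $\mathcal X$, the following are equivalent.

- (a) $h$ is distance-only.
- (b) $h$ is symmetric and $L_4(h)=0$.
- (c) $h$ has the law of $H\circ\psi$, where $H$ is a $[-1,1]$-valued random field on all of $\mathcal H$ whose finite-dimensional laws depend only on Hilbert distances.

Thus, for symmetric hashes, one test on four records certifies privacy for data sets of every size. Moreover, privacy forces the hash to extend to configurations that do not exist in $\ell_1$, and so to obey the constraints of Euclidean geometry.

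## 3. RESULTS ON OPTIMALITY

### 3.1. The Optimal Constants

Our main theorem assumes neither symmetry nor continuity, and it tolerates small errors.

**Theorem 3.**

(i) For every $c>8/\pi^2$ and $C<\infty$, there are $N_0$ and $\varepsilon>0$ with the following property. If $N\ge N_0$ and a hash on $[0,1/\gamma]^N$ satisfies

$$cK(x,y)-\varepsilon\le\mathbb E\,h(x)h(y)\le CK(x,y)+\varepsilon\qquad\text{for all }x\ne y,$$

then $L_4(h)>\varepsilon$.

(ii) When $C=c$, the same holds for every $c>1/2$.

The leak can be exploited. Given $M$ independent bits per record, a server counts the ones in the XOR of four codes. By Hoeffding's inequality, it distinguishes two quadruples with identical kernel matrices with error at most $e^{-M\varepsilon^2/8}$.

| Scheme | Kernel for $x\neq y$ | Distance-only for $N\ge3$ |
|---|---|---|
| Cauchy square wave [1] | between $(8/\pi^2)K$ and $K$ | no |
| Signed random binning [2] | $K$ | no |
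| $h_{\rm sq}$ | between $(8/\pi^2)K$ and $K$ | yes |
| $h_{\rm dith}$ | $K/2$ | yes |

**Table 1.** The constants in the last two rows are optimal among distance-only hashes as $N\to\infty$.

For the Gaussian kernel $G(x,y)=e^{-\|x-y\|_2^2}$, the same limits hold without any privacy assumption.

**Corollary 1.** Fix $c$ and $C$. Suppose that for every $N$ some hash on $\mathbb R^N$ has kernel between $cG$ and $CG$ on distinct points. Then $c\le8/\pi^2$. If $C=c$, then $c\le1/2$.

Gaussian projections attain both values, by the computation in Theorem 1. In this sense the universal quantizer of [3] is optimal.

### 3.2. Inequalities for Eigenfunctions

The two constants come from the following dimension-free estimates.

**Theorem 4.** Let $f$ be a stationary random field on $\mathbb R^q$ with smooth sample paths. Assume that $f$ and each of its derivatives are bounded by deterministic constants. Put

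$$r=\Delta f+f,\qquad \mathcal E=(\mathbb E r^2)^{1/2}+(\mathbb E|\nabla r|^2)^{1/2}.$$

(i) For an absolute constant $C_0$,

$$\mathbb E|f|\le\frac2\pi\,\mathbb E\sqrt{f^2+|\nabla f|^2}+C_0\mathcal E.$$

(ii) If $|f|\le1$, then $\mathbb E(f^2+|\nabla f|^2)\le(1+\mathcal E)^2$.

Part (ii) is an averaged form of the classical gradient estimate for eigenfunctions [15]. We have not found part (i) in the literature. By rescaling and Cauchy–Schwarz, it shows that every nonconstant real Laplace eigenfunction on a flat torus of any dimension satisfies

$$\|f\|_1\le\frac{2\sqrt2}{\pi}\|f\|_2$$

for the normalized volume. A cosine gives equality.

## 4. DISCUSSION

Without a privacy requirement, the factor $8/\pi^2$ in (1) is avoidable. With it, the factor is the exact dimension-free limit. If the kernel must be proportional to $K$, the limit is $1/2$, and the usual Hoeffding guarantee needs four times as many bits.

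These results have three restrictions.

- The constants $N_0$ and $\varepsilon$ come from compactness and are not explicit.
- Optimality refers to approximation of $K$ across all distances. We do not prove that the square wave is best at a prescribed pair of finite distances.
- A distance-only hash does not protect information that the distances themselves determine.

## 5. CONCLUSIONS

A mean-square continuous hash on $\mathcal X$ that reveals only distances is the restriction of an invariant field on Hilbert space. This rigidity determines the best dimension-free constants for private Laplacian hashing: $8/\pi^2$ for a two-sided approximation, and $1/2$ for an exact multiple. One Brownian projection per bit attains each of them.

## APPENDIX: PROOFS

### A.1. Proofs of Theorem 1 and Proposition 1

**Theorem 1.** Write $d_{ij}=d(x_i,x_j)$. The differences $\Theta(x_i)-\Theta(x_1)$ are centered and jointly Gaussian, with covariance $\gamma(d_{1i}+d_{1j}-d_{ij})$. Modulo $2\pi$, the phase $\Theta(x_1)$ is uniform and independent of them. Hence both hashes are distance-only.

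We have $\mathbb E\cos\big(j(\Theta(x)-\Theta(y))\big)=K^{j^2}$. The autocorrelation of $\operatorname{sign}\cos$ at lag $t$ is $\frac8{\pi^2}\sum_{j\text{ odd}}j^{-2}\cos jt$, which gives the first formula. Its coefficients sum to one, so (1) follows. Finally, averaging over $V_x$ and $V_y$ leaves $\mathbb E\cos\Theta(x)\cos\Theta(y)=K/2$. ∎

**Proposition 1.** Let $p(d)=\Pr(h(x)\ne h(y))$ at distance $d$. As $d\to0$, we have $p(d)\sim\gamma d/2$ for $K$. For the Series kernel, $p'(d)=\frac{4\gamma}{\pi^2}\operatorname{artanh}e^{-\gamma d}$, so $p(d)\sim\frac{2\gamma}{\pi^2}d\log\frac1d$. In both cases $p(js)/p(s)\to j$ as $s\to0$, for each fixed $j$.

Consider the grid $\{-s,0,s\}^3$. If $y$ lies coordinatewise between $x$ and $z$, then

$$2\Pr\big(h(x)=h(z)\ne h(y)\big)=p(d(x,y))+p(d(y,z))-p(d(x,z))=o(p(s)).$$

Outside an event of probability $o(p(s))$, both level sets of $h$ on the grid are therefore closed under betweenness, and so are boxes. In that case $h$ is constant on the grid or thresholds a single coordinate.

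The quadruples

$$Q_1=\{0,(s,s,0),(s,0,s),(0,s,s)\},\qquad Q_2=\{\pm se_1,\pm se_2\}$$

both have all distances equal to $2s$. A coordinate threshold has product $+1$ on $Q_1$. On $Q_2$, it either separates nothing, or isolates one point and separates three of the six pairs. So the product on $Q_2$ is $-1$ with probability $2p(2s)+o(p(s))$. The two expected products differ by $(8+o(1))p(s)$. ∎

### A.2. Averaging over Unused Coordinates

Let $\mathcal X_0\subset\mathcal X$ consist of the sequences with dyadic rational entries. On $\mathcal X_0$, all lengths below are dyadic.

**Lemma 1.** Let $h$ be a symmetric hash on $\mathcal X$ or $\mathcal X_0$, with kernel $k(d)$.

1. For $t>0$, the limit $f_t(x)=\lim_J\frac1J\sum_{j\le J}h(x+te_j)$ exists in $L^2$.
2. The hash $f_t$ is symmetric, with kernel $k(d+2t)$ for all $d\ge0$. If $L_4(h)=0$, then $L_4(f_t)=0$.
3. For $d>0$, we have $k(d)=\int_{[0,\infty)}e^{-ad}\,\nu(da)$, for a positive measure $\nu$ of mass at most one.

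*Proof.* Distinct terms of the average have correlation $k(2t)$, so the averages are Cauchy in $L^2$. In a product of $n$ averages, all but a fraction $O(1/J)$ of the terms use distinct coordinates outside the supports of the $x_i$. Hence, for any such coordinates $j_i$,

$$\mathbb E\prod_if_{t_i}(x_i)=\mathbb E\prod_ih(x_i+t_ie_{j_i}).$$

This operation adds $t_i$ to the split $\{i\}$, and adds $t_i+t_{i'}$ to the distance between positions $i\ne i'$. Moments determine the law of a bounded vector, so part 2 follows.

The kernel $k(t+t')=\mathbb Ef_t(x)f_{t'}(x)$ is positive semidefinite. Thus $k$ is midpoint convex and bounded, and it agrees with a continuous function on $(0,\infty)$. The Bernstein–Widder theorem [16] states that a continuous function on $(0,\infty)$ with $k(t+t')$ positive semidefinite equals $\int_{\mathbb R}e^{-at}\nu(da)$ for a positive measure $\nu$. The bound $k\le1$ gives the claims about its support and mass. ∎

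### A.3. Proof of Theorem 2

The implications (c)⇒(a)⇒(b) are immediate.

**(b)⇒(a).** Fix $t>0$, and put $f=f_t$ and $\kappa(d)=k(d+2t)$. By Lemma 1, $\kappa'$ and $\kappa''$ are bounded on $[0,\infty)$. Constants below may depend on $t$ and $n$.

Let $m(\lambda)=\mathbb E\prod_if(x_i)$ for points with split vector $\lambda$. Take an unused coordinate vector $e$ and $s>0$, and set

$$X_i=f(x_i),\qquad X_i'=f(x_i+se),\qquad\delta_i=X_i'-X_i.$$

Write $X_S=\prod_{i\in S}X_i$, and let $e_S$ be the unit vector of the split $S$. Symmetry gives

$$m(\lambda+se_S)=\mathbb EX_S'X_{S^c}=\mathbb EX_SX'_{S^c},\qquad m(\lambda)=\mathbb EX_SX_{S^c}=\mathbb EX'_SX'_{S^c}.$$

Therefore

$$m(\lambda+se_S)-m(\lambda)=-\tfrac12\,\mathbb E(X_S'-X_S)(X'_{S^c}-X_{S^c}).\tag{2}$$

Since $\mathbb E\delta_i^2=2\kappa(0)-2\kappa(s)=O(s)$, the function $m$ is Lipschitz on the nonnegative orthant. By Rademacher's theorem, it is differentiable almost everywhere.

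*Step 1: $\mathbb E\delta_1^4=o(s)$.* Take $n=4$. Let $v$ equal $+1$ on the three balanced splits and $-1$ on the four singleton splits. Moving along $v$ changes no distance, so it does not change $m$. Expanding the product gives

$$\mathbb E\,\delta_1\delta_2\delta_3\delta_4=2\sum_Sv_S\big(m(\lambda+se_S)-m(\lambda)\big).$$

At an interior point of differentiability, this equals $2s\,\nabla m\cdot v+o(s)=o(s)$.

Given $\beta>0$, choose such a point with all distances at most $\beta$. With $d=d(x_1,x_i)$,

$$\mathbb E(\delta_i-\delta_1)^2=4\big(\kappa(0)-\kappa(s)-\kappa(d)+\kappa(d+s)\big)=O(s\beta).$$

Because $|\delta_i|\le2$,

$$\big|\mathbb E\delta_1^4-\mathbb E\delta_1\delta_2\delta_3\delta_4\big|\le4\sum_{i=2}^4\|\delta_1\|_2\|\delta_i-\delta_1\|_2=O(s\sqrt\beta).$$

The quantity $\mathbb E\delta_1^4$ depends only on $s$, and $\beta$ is arbitrary. This proves the claim. By Cauchy–Schwarz, also $\mathbb E|\delta_i|^3=o(s)$.

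*Step 2: arbitrary $n$.* We have

$$X_S'-X_S=\sum_{i\in S}\delta_iX_{S\setminus\{i\}}+O\Big(\sum_i\delta_i^2\Big).$$

By (2) and Step 1,

$$\frac{m(\lambda+se_S)-m(\lambda)}s=\sum_{i\in S,\ j\notin S}\alpha_{ij}(s)+o(1),\qquad \alpha_{ij}(s)=-\frac1{2s}\mathbb E\Big[\delta_i\delta_j\prod_{l\ne i,j}X_l\Big].$$

The coefficients $\alpha_{ij}=\alpha_{ji}$ do not depend on $S$. As a vector indexed by splits, the sum therefore lies in the span of the gradients of the linear functions $\lambda\mapsto d(x_i,x_j)$. This span is closed, so it contains $\nabla m$ almost everywhere.

Thus $m$ has derivative zero almost everywhere in each direction that preserves distances. Being Lipschitz, it is constant along such directions in the open orthant, and by continuity in the closed orthant.

All joint moments of $f_t$ now depend only on distances, so $f_t$ is distance-only. Finally,

$$\mathbb E(f_t(x)-h(x))^2=k(2t)-2k(t)+k(0)\to0\qquad(t\to0),$$

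so $h$ is distance-only.

**(a)⇒(c).** By continuity, the formula for $k$ in Lemma 1 also holds at $d=0$. Let $y_1,\dots,y_n\in\mathcal H$, and put $D_{ii'}=\|y_i-y_{i'}\|^2$. Identify these points isometrically with points of $[-L,L]^n$ for some $L>0$, and fix an integer $T\ge nL^2$.

Introduce abstract *leaves* $(i,t,j)$, with $i\le n$, integer $t\ge T$, and $j\in\mathbb N$. Give two distinct leaves the distance $D_{ii'}+t+t'$.

*Every finite set of leaves embeds in $\mathcal X$.* Attach to each leaf an independent random vector $\xi\in\{-L,L\}^n$ with mean $y_i$. For distinct leaves,

$$2L\,\mathbb E\|\xi-\xi'\|_1=\mathbb E\|\xi-\xi'\|_2^2=D_{ii'}+\tau_i+\tau_{i'},\qquad\tau_i=nL^2-\|y_i\|^2.$$

The probability space is finite, so the left side is a finite-dimensional $\ell_1$ distance. Giving each leaf its own extra coordinate, of size $t-\tau_i\ge0$, completes the embedding.

*Construction of $H$.* Since $h$ is distance-only, these embeddings give consistent laws, and hence a random field on all the leaves. Let $F_i(t)$ be the $L^2$ limit of its averages over $j$. Then

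$$\mathbb EF_i(t)F_{i'}(t')=k(D_{ii'}+t+t').$$

For a polynomial $P(z)=\sum_{t\ge T}P_tz^t$, put $F_i[P]=\sum_tP_tF_i(t)$. We obtain

$$\mathbb EF_i[P]F_{i'}[P]=\int e^{-aD_{ii'}}P(e^{-a})^2\,\nu(da).\tag{3}$$

There are such polynomials with $P(e^{-a})\to1$ in $L^2(\nu)$, for example $1-(1-z^T)^J$ as $J\to\infty$. By (3), $F_i[P]$ converges in $L^2$ to a variable $H_i$, and the limit does not depend on the approximating sequence. In particular, increasing $T$ does not change it.

The law of $(H_1,\dots,H_n)$ therefore depends only on $D$, and it is consistent under deleting or reordering points. Kolmogorov's extension theorem gives a field $H$ on $\mathcal H$, with

$$\mathbb EH(y)H(y')=k(\|y-y'\|^2).\tag{4}$$

If $y_i=\psi(x_i)$, we may realize the leaves as $x_i+te$, using distinct unused coordinate vectors $e$. Then

$$\mathbb E\big(F_i[P]-h(x_i)\big)^2=\int\big(P(e^{-a})-1\big)^2\,\nu(da)\to0.$$

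Hence $H\circ\psi$ has the law of $h$. The one-point law gives $|H|\le1$. ∎

### A.4. Proof of Theorem 4

We use the fact that a bounded, stationary, uniformly Lipschitz vector field has divergence of mean zero. This follows by averaging over large boxes.

**Part (i).** *Auxiliary functions.* On $[0,1]$, define

$$\varphi(s)=\frac2\pi\frac{\arccos s}{\sqrt{1-s^2}}-1,\qquad \eta=-(1-s^2)\varphi'=\frac2\pi-s-s\varphi.$$

Both functions are smooth up to $s=1$. With $s=\cos\zeta$, we have $\eta=\frac2\pi(1-\zeta\cot\zeta)$, so $\eta$ decreases to $\eta(1)=0$. Put

$$W(s)=\frac1{1-s^2}\int_s^1\sigma\,\eta(\sigma)\,d\sigma,\qquad b=\eta-W.$$

Then $W$ is smooth, $0\le W\le\eta/2$, and $(1-s^2)W'=-s(\eta-2W)$. Define $A$ and $\chi$ by

$$A''=\frac{\eta-2W}{1-s^2}\ge0,\qquad A(0)=W(0),\quad A'(0)=0,\qquad\chi=\varphi-A'.$$

The function $w=b/(1-s^2)$ is continuous and nonnegative on $[0,1]$. Direct differentiation and substitution give

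$$A-sA'=W,\qquad(1-s^2)A''+W=b,\qquad\chi'=-2w,$$

and $-s\chi-b-A=-s\varphi-\eta=s-2/\pi$.

Extend $A,W,b,w$ evenly and $\chi$ oddly to $[-1,1]$. Since $A'(0)=\chi(0)=0$, we have $A\in C^2$ and $\chi\in C^1$. Also,

$$-s\chi-b-A=|s|-\frac2\pi.\tag{5}$$

*A convex function.* For $Z\in\mathbb R^{1+q}\setminus\{0\}$, write $R=|Z|$ and $\omega=Z/R$, and let $s$ be the first coordinate of $\omega$. Set $\Phi(Z)=RA(s)$ and $\Phi(0)=0$.

The Hessian of $\Phi$ vanishes in the radial direction. On the tangent space of the sphere, it equals

$$R^{-1}\big(A''\,\nabla_{\mathbb S}s\otimes\nabla_{\mathbb S}s+W\,I\big).$$

Thus $\Phi$ is convex. Its Lipschitz constant is at most $\max(|A|+|A'|)$, which does not depend on $q$.

Now take $Z=(f,\nabla f)$, so that $\Delta Z=-Z+(r,\nabla r)$. On $\{R>0\}$ we have $|\nabla s|^2\le(1-s^2)|\nabla\omega|^2$. Hence

$$\sum_j\nabla^2\Phi(Z)[\partial_jZ,\partial_jZ]=R\big(A''|\nabla s|^2+W|\nabla\omega|^2\big)\ge Rw|\nabla s|^2.$$

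Expectations involving $s$ are taken over $\{R>0\}$ from now on.

Let $\Phi_\epsilon$ be mollifications of $\Phi$. They are smooth and convex, and $\mathbb E\,\Delta[\Phi_\epsilon(Z)]=0$. As $\epsilon\to0$, we have $\nabla\Phi_\epsilon(Z)\cdot Z\to\Phi(Z)$ boundedly, by homogeneity. Applying Fatou's lemma to the nonnegative Hessian term gives

$$\mathbb E\,Rw|\nabla s|^2\le\mathbb E\,RA+O(\mathcal E),\tag{6}$$

with an absolute implied constant.

*A divergence identity.* The field $\chi(s)\nabla f$, set to zero where $R=0$, is a Lipschitz function of $Z$. Its divergence vanishes almost everywhere on $\{R=0\}$. Elsewhere it equals $\chi\,(r-Rs)-2w\nabla s\cdot\nabla f$.

Since $|\nabla f|^2=R^2(1-s^2)$, we have

$$2\nabla s\cdot\nabla f\le R|\nabla s|^2+R(1-s^2).$$

Taking the mean of the divergence and using (6),

$$\mathbb E[-Rs\chi]\le\mathbb E\,Rw|\nabla s|^2+\mathbb E\,Rb+O(\mathcal E)\le\mathbb E\,R(A+b)+O(\mathcal E).$$

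By (5), this says $\mathbb E\,R(|s|-2/\pi)\le C_0\mathcal E$. Since $R|s|=|f|$, part (i) follows.

**Part (ii).** By scaling $f$ and passing to the limit, we may assume that $|f|\le\rho<1$. Put $\theta=\arcsin f$ and $Y=|\nabla\theta|^2$. Then

$$\Delta\theta=(Y-1)\tan\theta+\frac r{\cos\theta}.$$

Bochner's inequality $\frac12\Delta Y\ge\nabla\theta\cdot\nabla\Delta\theta$ gives

$$\tfrac12\operatorname{div}(\cos^2\theta\,\nabla Y)\ge Y(Y-1)-\sqrt Y\,|\nabla r|-Y|r|.$$

Multiply by $\phi=\min((Y-1)_+,1)$ and take expectations. The left side becomes nonpositive after integration by parts, because $\phi$ is nondecreasing in $Y$.

Let $I=\mathbb E\,\phi Y(Y-1)$. Since $\phi^2Y^2\le2\phi Y(Y-1)$,

$$I\le\mathbb E\,\phi Y(|r|+|\nabla r|)\le\sqrt{2I}\,\mathcal E,$$

so $I\le2\mathcal E^2$. Splitting at $Y=2$ gives

$$\mathbb E(Y-1)_+\le\sqrt I+I/2\le\sqrt2\,\mathcal E+\mathcal E^2.$$

Finally, $f^2+|\nabla f|^2=f^2+(1-f^2)Y\le1+(Y-1)_+$, which proves (ii). ∎

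### A.5. Proofs of Theorem 3 and Corollary 1

Rescale so that $\gamma=1$, and suppose that Theorem 3 fails. By restricting to fewer coordinates, we get for every $j$ a hash $h_j$ on $[0,1]^{N_j}$, where $N_j=2j^22^j$. It satisfies the kernel bounds with $\varepsilon=1/j$, and $L_4(h_j)\le1/j$.

*Step 1: a symmetric limit.* Consider the points supported on the first $j$ coordinates, with entries in $2^{-j}\mathbb Z\cap[-j,j]$. Unary encoding maps them into the cube $\{0,2^{-j}\}^{N_j}$ and preserves split vectors. Apply a uniformly random automorphism of this cube, followed by $h_j$.

Two lists in the cube with the same split vector differ by an automorphism, so the resulting hash is symmetric. It keeps the kernel bounds and the leakage bound. Assign it the value zero on the rest of $\mathcal X_0$.

By compactness of $[-1,1]^{\mathcal X_0}$, a subsequence converges in law. The limit is a symmetric hash on $\mathcal X_0$, with $L_4=0$ and

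$$ce^{-d}\le k(d)\le Ce^{-d}\qquad(d>0).$$

Its measure from Lemma 1 is therefore supported on $[1,\infty)$ and has an atom of mass at least $c$ at $1$. If $C=c$, the measure is a single atom of mass $c$ at $1$.

*Step 2: extension to Hilbert space.* Fix a dyadic $t>0$. The hash $f_t$ from Lemma 1 satisfies $\mathbb E(f_t(x)-f_t(y))^2=O(d(x,y))$, so it extends continuously in $L^2$ to $\mathcal X$. Its moments are uniformly continuous functions of the split vector, so the extension is symmetric.

Pairs of split vectors with equal distances form a rational polyhedral cone, in which dyadic points are dense. Thus the extension also has $L_4=0$.

Theorem 2 and (4) now give an invariant field $H$ on $\mathcal H$ with

$$|H|\le1,\qquad\mathbb EH(y)H(y')=\int e^{-a\|y-y'\|^2}\mu(da),\qquad\mu(da)=e^{-2ta}\nu(da).$$

Put $\alpha=\mu(\{1\})\ge ce^{-2t}$.

*Step 3: passage to eigenfunctions.* Identify $\mathbb R^q$ with a subspace of $\mathcal H$, and let $u$ be a measurable version of $H(y/\sqrt{2q})$ on it. This field is stationary and bounded by one. Its spectral measure is the mixture of the Gaussians $\mathcal N(0,(a/q)I_q)$ with respect to $\mu(da)$.

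Let $\mu_q$ be the image of the spectral measure under $\xi\mapsto|\xi|^2$. By the law of large numbers, $\mu_q\to\mu$ weakly.

If $g(|\xi|^2)$ is a real Schwartz function, then $f=g(-\Delta)u$ satisfies the hypotheses of Theorem 4. Moreover,

$$\mathbb Euf=\int g\,d\mu_q,\qquad\mathbb E(f^2+|\nabla f|^2)=\int(1+a)g^2\,d\mu_q,$$

$$\mathcal E^2\le2\int(1+a)(1-a)^2g^2\,d\mu_q.$$

For (i), take $0<\beta<1$ and a smooth $g$ supported in $[1-\beta,1+\beta]$, with $0\le g\le g(1)=1$. Since $\mathbb Euf\le\mathbb E|f|$, Theorem 4(i) and Cauchy–Schwarz give

$$\int g\,d\mu_q\le\frac2\pi\Big((2+\beta)\int g^2\,d\mu_q\Big)^{1/2}+3C_0\beta.$$

Let $q\to\infty$ and then $\beta\to0$. We obtain $\alpha\le\frac2\pi\sqrt{2\alpha}$, that is, $\alpha\le8/\pi^2$.

For (ii), the measure $\mu$ is concentrated at $1$. Take $g(a)=e^{-\beta a}$. Then $f$ is a Gaussian average of $u$, so $|f|\le1$. Also $\mathcal E\to0$ as $q\to\infty$. Theorem 4(ii) gives $2\alpha e^{-2\beta}\le1$, and hence $\alpha\le1/2$.

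Letting $t\to0$ yields $c\le8/\pi^2$ in case (i) and $c\le1/2$ in case (ii). Both contradict the hypotheses. ∎

**Corollary 1.** The preceding proof evaluates $h_j$ only on a finite cube $\{0,s\}^{N_j}$. Map this cube to $\{0,\sqrt s\}^{N_j}$, which turns $\ell_1$ distances into squared Euclidean distances. Apply a Haar-random orthogonal map, then a translation uniform in a large ball, and then the given Euclidean hash.

The kernel bounds are preserved. Two quadruples with equal distances differ by a rigid motion, so their randomized images become arbitrarily close in total variation as the ball grows. There are finitely many quadruples, so a large enough ball gives $L_4\le1/j$ on the cube. Steps 1–3 now apply. ∎
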